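\documentclass[onecolumn]{IEEEtran}
\usepackage{times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\pin}{p_{\mathrm{in}}}
\newcommand{\phit}{p_{\mathrm{hit}}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{A short proof that $q$-LRU tends to LFU\\ under Che's approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Martina, Garetto and Leonardi showed that, under Che's approximation and for a finite catalogue, $q$-LRU tends to LFU as the insertion probability vanishes. Their theorem covers IRM traffic, and renewal traffic satisfying a tail separation condition. We give a short proof of the full theorem, which compares objects in pairs and needs no information on the eviction time. We also examine their companion statement for $k$-LRU as $k\to\infty$. We show that it fails for the recursion on which it is based, already under IRM. It does hold in the model without independence between stages, given tail separation and continuous inter-request distributions with $0<F(t)<1$ for all $t>0$.
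\end{abstract}

\section{Introduction and paper contributions}

A cache can protect itself from unpopular objects by being slow to admit them. The simplest rule of this kind is $q$-LRU, which admits a missing object with probability $q$. Martina, Garetto and Leonardi \cite{MGL} analysed it under Che's approximation, in which objects interact only through a common eviction time $T_C$. They proved that, as $q\to0$, the cache ends up holding the most popular objects, as LFU does \cite[Theorem IV.1]{MGL}. The result holds for a finite catalogue under the Independent Reference Model (IRM), and under renewal traffic whose inter-request distributions have well separated tails.

Their proof follows $T_C$ as a function of $q$. It obtains monotonicity from the implicit function theorem, proves divergence, finds the growth rate, and deals with possible oscillations of the rescaled eviction time. It treats IRM traffic, unbounded inter-request times and bounded inter-request times separately.

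The main contribution of this paper is a proof that needs none of these steps. Take two objects with different request rates. When $q$ is small, \emph{no value of $T_C$} can give the less popular one an appreciable chance of being stored while the more popular one has an appreciable chance of being absent. Since the expected number of stored objects equals the cache size, this forces the LFU allocation. One argument covers all the traffic conditions of the theorem. It uses no smoothness, and it allows equal request rates.

A second limit theorem in \cite{MGL} concerns $k$-LRU as $k\to\infty$. We show that it is not correct as stated, and we obtain a corrected version from the same argument (Sec.~\ref{sec:klru}). Like the theorems of \cite{MGL}, all our results are statements about Che's approximation, and not about the exact dynamics of the cache.

\section{System assumptions}

\subsection{Traffic model}
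There are $M$ objects, requested according to independent renewal processes with rates $\lambda_1\ge\dots\ge\lambda_M>0$. Let $F_m$ be the cdf of the inter-request time of object $m$, and let $G_m=1-F_m$, so that $\lambda_m\int_0^\infty G_m(t)\dd t=1$. The time elapsed since the last request for $m$ has cdf
\[
\hat F_m(t)=\lambda_m\int_0^t G_m(u)\dd u .
\]
IRM traffic is the case $G_m(t)=e^{-\lambda_m t}$.

We say that the traffic has \emph{separated tails} if, whenever $\lambda_i>\lambda_j$,
\begin{equation}\label{eq:tails}
\lim_{t\to\infty}\frac{G_j(t)}{G_i(t)}=\infty
\qquad\text{or}\qquad
G_j(\tau)>0=G_i(\tau)\ \text{ for some }\tau .
\end{equation}
This is the hypothesis of \cite[Theorem IV.1]{MGL}. IRM traffic satisfies the first alternative.

\subsection{Caching policies}
The cache holds $C$ objects, where $1\le C<M$. The traffic, $C$ and $M$ are fixed throughout.
\begin{itemize}
\item \textbf{LFU} stores objects $1,\dots,C$ permanently.
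\item \textbf{$q$-LRU} inserts a missing object with probability $q\in(0,1]$, and evicts the least recently requested object.
\item \textbf{$k$-LRU} uses $k$ LRU caches of size $C$. The last holds objects and the others hold only names. A requested object always enters cache $1$. It enters cache $l>1$ when the request finds it in cache $l-1$.
\end{itemize}

Let $\pin(m)$ be the time-average probability that $m$ is stored, and $\phit(m)$ the probability that a request for $m$ is a hit. A policy \emph{tends to LFU} if
\begin{itemize}
\item[i)] $\pin(m)$ and $\phit(m)$ tend to $1$ when $\lambda_m>\lambda_{C+1}$, and to $0$ when $\lambda_m<\lambda_C$;
\item[ii)] the hit rate $\sum_m\lambda_m\phit(m)$ tends to $\lambda_1+\dots+\lambda_C$.
\end{itemize}
If $\lambda_C>\lambda_{C+1}$, item i) determines the limit for every object. Otherwise it leaves out only the objects tied for the last places, among which LFU itself chooses arbitrarily.

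\section{The Che approximation}

Che's approximation \cite{Che,Fagin} keeps a stored object for a constant time $T_C$ after its latest request. Let $w_m$ be the probability that $m$ is stored \emph{just after} a request for it. The next request is a hit if the object was stored and the inter-request time is at most $T_C$. At an arbitrary instant, the same holds with the elapsed time in place of the inter-request time. Thus
\begin{equation}\label{eq:che}
\phit(m)=F_m(T_C)\,w_m,\qquad \pin(m)=\hat F_m(T_C)\,w_m .
\end{equation}
The eviction time is required to satisfy the capacity constraint
\begin{equation}\label{eq:cap}
\sum_{m=1}^M\pin(m)=C .
\end{equation}
The insertion policy enters the model only through $w_m$.

\section{Limits for a single cache}

\subsection{$q$-LRU under IRM and renewal traffic}
A request leaves its object in the cache if it is a hit, or if it is a miss followed by an insertion. Hence $w_m=\phit(m)+q(1-\phit(m))$. Together with \eqref{eq:che} and \eqref{eq:cap}, this is the $q$-LRU model of \cite[Sec.~IV-B]{MGL}. Solving for $w_m$ gives
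\begin{equation}\label{eq:w}
w_m=\frac{q}{q+(1-q)\,G_m(T_C)} .
\end{equation}

\begin{theorem}[Martina, Garetto and Leonardi]\label{th:q}
Under IRM traffic, and more generally under renewal traffic with separated tails, $q$-LRU as described by \eqref{eq:che}--\eqref{eq:w} tends to LFU as $q\to0$. Here $T_C=T_C(q)$ may be any solution of \eqref{eq:cap}.
\end{theorem}

The proof is in Appendix~\ref{app:q}.

\textbf{Remark:} Under IRM with $a=\lambda_C>b=\lambda_{C+1}$ there is an even quicker argument, which also gives a rate. In this case $\pin=\phit$, and \eqref{eq:che} and \eqref{eq:w} give $1-\pin(m)\le e^{-\lambda_mT_C}/q$ and $\pin(m)\le qe^{\lambda_mT_C}$. By \eqref{eq:cap}, the misplaced mass
\[
\delta=\sum_{i\le C}(1-\pin(i))=\sum_{j>C}\pin(j)
\]
is therefore at most $Me^{-aT_C}/q$, and also at most $Mqe^{bT_C}$. Multiplying the $b$-th power of the first bound by the $a$-th power of the second cancels $T_C$, leaving
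\[
\delta\le M\,q^{(a-b)/(a+b)} .
\]

\subsection{$k$-LRU}\label{sec:klru}
Theorem~\ref{th:q} does not depend on this subsection.

Let $T_k$ be the eviction time of cache $k$, and $x_k(m)$ the hit probability of $m$ in that cache. For IRM traffic, \cite{MGL} treats consecutive caches as independent and obtains
\begin{equation}\label{eq:indep}
x_k(m)=\bigl(1-e^{-\lambda_mT_k}\bigr)\bigl[x_k(m)+x_{k-1}(m)(1-x_k(m))\bigr],
\qquad \sum_m x_k(m)=C ,
\end{equation}
where we put $x_0(m)=1$. Theorem IV.2 of \cite{MGL} asserts that, according to this recursion, $k$-LRU tends to LFU as $k\to\infty$. It asserts the same for renewal traffic with unbounded support, provided the limit in \eqref{eq:tails} exceeds $1$. The assertion already fails under IRM.

\begin{proposition}\label{pr:indep}
For any positive rates and any $1\le C<M$, there is no object $m$ for which the solution of \eqref{eq:indep} satisfies $x_k(m)\to1$. In particular, if $\lambda_1>\lambda_{C+1}$, the recursion does not tend to LFU.
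\end{proposition}

The proof is in Appendix~\ref{app:indep}.

To recover the limit we drop the independence assumption, as done in \cite{MGL} for $k=2$ and by Gast and Van Houdt \cite{GVH} for all $k$. We derive the resulting model for completeness. Assume that each $F_m$ is continuous, with $0<F_m(t)<1$ for $t>0$. Suppose that $T_1<T_2<\cdots$, which is checked below.

Call \emph{level} of $m$ the highest cache that holds $m$ just after a request for it. From level $l$, the next request leads to level $\min(l+1,k)$ with probability $F_m(T_l)$. Otherwise all entries of $m$ have expired, and the request leads to level $1$. The mean number $s_l$ of steps from level $1$ to level $l$ thus satisfies $s_1=0$ and $s_{l+1}=(s_l+1)/F_m(T_l)$. A stay at level $k$ lasts $1/G_m(T_k)$ steps on average, so the stationary probability of level $k$ is $1/(1+s_kG_m(T_k))$. Writing $r_k(m)=1+s_k$, we get
\begin{equation}\label{eq:refined}
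w_m=\frac{1}{1+(r_k(m)-1)\,G_m(T_k)},\qquad
r_1(m)=1,\qquad r_{k+1}(m)=1+\frac{r_k(m)}{F_m(T_k)} .
\end{equation}
The model consists of \eqref{eq:refined}, together with \eqref{eq:che} and \eqref{eq:cap} for $T_C=T_k$.

Given $r_k$, the left side of \eqref{eq:cap} increases continuously and strictly from $0$ to $M$ as a function of the eviction time. Hence $T_k$ is uniquely determined. At any positive time this sum is strictly decreasing in each $r_k(m)$. Since $r_{k+1}(m)>r_k(m)$, we have $T_{k+1}>T_k$, as supposed.

Observe that \eqref{eq:refined} is just \eqref{eq:w} with an object-dependent insertion probability $q_m=1/r_k(m)\le1/k$. This is why the proof of Theorem~\ref{th:q} carries over.

\begin{theorem}\label{th:k}
Let each $F_m$ be continuous, with $0<F_m(t)<1$ for $t>0$, and let $k$-LRU be described by \eqref{eq:che}, \eqref{eq:cap} and \eqref{eq:refined}.
\begin{itemize}
\item[a)] If the tails are separated, in particular under IRM, then $k$-LRU tends to LFU as $k\to\infty$.
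\item[b)] If $\lambda_C>\lambda_{C+1}$ and $G_{C+1}/G_C$ is bounded, then it does not.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:k}.

\textbf{Remark:} Part b) applies to $G_m(t)=(1+\lambda_mt)^{-2}$ with distinct rates. For these distributions $G_j/G_i\to(\lambda_i/\lambda_j)^2>1$ whenever $\lambda_i>\lambda_j$. A limiting tail ratio above $1$ is therefore not sufficient in this model either.

\section{Related work}

The approximation by a single eviction time is due to Fagin \cite{Fagin} and to Che, Tung and Wang \cite{Che}. Its accuracy for large LRU caches is studied in \cite{FRR,JNT}. The $q$-LRU model used here and the statement of Theorem~\ref{th:q} come from \cite{MGL}, which is the work closest to ours. Our contribution to that theorem is the proof. Its central step is a form of the familiar comparison of odds, in which a common factor, here $q$, cancels.

Later work has carried the optimality of $q$-LRU under Che's approximation to other settings. Neglia, Carra and Michiardi \cite{NCM} consider objects with different sizes and retrieval costs. Leonardi and Neglia \cite{LN}, and Neglia et al.\ \cite{NLRS}, consider overlapping caches in cellular networks. The analysis in \cite{NLRS} assumes Poisson requests, starts from the logarithmic growth of the eviction time, and then identifies stochastically stable states. Those settings are outside our scope. For the single cache of \cite{MGL}, our argument shows that no estimate of the eviction time is needed.

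For $k$-LRU, the Markov chain on levels is that of Gast and Van Houdt \cite{GVH}, who call the policy $h$-LRU and treat IRM and Markovian arrival processes. We claim no novelty for this model or for the ordering of its eviction times. We are not aware of an earlier statement of Proposition~\ref{pr:indep} or Theorem~\ref{th:k}.

\section{Conclusions}

Under Che's approximation and with separated tails, the convergence of $q$-LRU to LFU follows from a comparison of two objects that is uniform in the eviction time, combined with the capacity constraint. Under the assumptions of Theorem~\ref{th:k}a), the same reasoning applies to $k$-LRU. For that policy the dependence between stages must be kept, since the independence approximation does not have LFU as its limit.

\appendices

\section{Proof of Theorem~\ref{th:q}: $q$-LRU $\to$ LFU}\label{app:q}

Write $T=T_C(q)$. All limits are for $q\to0$. The denominator in \eqref{eq:w} is at least $G_m(T)$ and at least $q$, so
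\begin{equation}\label{eq:two}
w_m\,G_m(T)\le q,\qquad 1-w_m\le G_m(T)/q .
\end{equation}
Apart from $0\le w_m\le1$, this is all that we use about the policy.

\emph{Step 1: both $\phit(m)$ and $\pin(m)$ equal $w_m-o(1)$.}
By \eqref{eq:che} and \eqref{eq:two}, we have $0\le w_m-\phit(m)=w_mG_m(T)\le q$. Since $G_m$ is nonincreasing and integrable, dominated convergence gives
\[
0\le w_m-\pin(m)=\lambda_m\int_T^\infty w_mG_m(t)\dd t
\le\lambda_m\int_0^\infty\min\{q,G_m(t)\}\dd t\to0 .
\]

\emph{Step 2: if $\lambda_i>\lambda_j$, then $(1-w_i)\,w_j\to0$.}
Fix $\varepsilon>0$. Either alternative in \eqref{eq:tails} provides a $\tau$, independent of $q$, such that $G_j(\tau)>0$ and $G_i\le\varepsilon G_j$ on $[\tau,\infty)$. By \eqref{eq:two},
\[
(1-w_i)\,w_j\le
\begin{cases}
w_j\le q/G_j(\tau) & \text{if } T\le\tau,\\[2pt]
\varepsilon\,G_j(T)\,w_j/q\le\varepsilon & \text{if } T>\tau .
\end{cases}
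\]
The product is thus at most $\varepsilon$ once $q\le\varepsilon G_j(\tau)$, whatever the value of $T$.

\emph{Step 3: the capacity constraint.}
Let $A=\sum_{i\le C}(1-w_i)$ and $B=\sum_{j>C}w_j$. By \eqref{eq:cap} and Step 1, the difference $B-A=\sum_m(w_m-\pin(m))$ is nonnegative and tends to $0$. Applying Step 2 to each term of $B$, respectively of $A$, we obtain
\begin{align*}
(1-w_i)^2&\le(1-w_i)A\le(1-w_i)B\to0 &&\text{if }\lambda_i>\lambda_{C+1},\\
w_j^2&\le w_jB=w_jA+o(1)\to0 &&\text{if }\lambda_j<\lambda_C .
\end{align*}
With Step 1, this proves item i) of the definition. Any remaining objects all have rate $\lambda_C$, and $\sum_m\phit(m)\to C$ by Step 1 and \eqref{eq:cap}. Item ii) follows. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{pr:indep}}\label{app:indep}

Since $C\ge1$, every $T_k$ is positive, and by induction so is every $x_k(m)$. We can therefore rewrite \eqref{eq:indep} as
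\[
\frac1{x_k(m)}=1+\frac{\varepsilon_k(m)}{x_{k-1}(m)},\qquad
\varepsilon_k(m)=\frac1{e^{\lambda_mT_k}-1}.
\]
Suppose that $x_k(m_0)\to1$ for some $m_0$. As $x_k(m_0)\le1-e^{-\lambda_{m_0}T_k}$, we get $T_k\to\infty$, so $\varepsilon_k(m)\to0$ for every $m$. Once $\varepsilon_k(m)\le1/2$, we have $1/x_k(m)\le\max\{2,1/x_{k-1}(m)\}$. The sequence $1/x_k(m)$ is thus bounded, and the display shows that it tends to $1$. Hence $\sum_mx_k(m)\to M>C$, a contradiction. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:k}}\label{app:k}

\emph{Part a).}
By \eqref{eq:refined}, the inequalities \eqref{eq:two} hold with $T=T_k$ and with $q$ replaced by $q_m=1/r_k(m)\le1/k$. Steps 1 and 3 of Appendix~\ref{app:q} apply unchanged, so only Step 2 has to be checked.

First, $C\le\sum_mw_m\le k^{-1}\sum_m1/G_m(T_k)$. Every $G_m$ is positive and nonincreasing, so $T_k\to\infty$.

Now let $\lambda_i>\lambda_j$. Only the first alternative in \eqref{eq:tails} is possible, so $G_i(T_k)/G_j(T_k)\to0$. In particular, $F_i(T_k)\ge F_j(T_k)$ for all $k$ from some $k_0$ on. Choose $K\ge1$ with $r_{k_0}(i)\le Kr_{k_0}(j)$. The recursion in \eqref{eq:refined} preserves this inequality, so $q_j\le Kq_i$ for all $k\ge k_0$. By \eqref{eq:two},
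\[
(1-w_i)\,w_j\le\frac{G_i(T_k)}{q_i}\cdot\frac{q_j}{G_j(T_k)}\le K\,\frac{G_i(T_k)}{G_j(T_k)}\to0 .
\]

\emph{Part b).}
Put $j=C+1$, and suppose that the policy tends to LFU. Then $w_C\to1$, which means that $(r_k(C)-1)G_C(T_k)\to0$. Since $r_k(C)\ge k$ and $G_j/G_C$ is bounded, it follows that $kG_j(T_k)\to0$.

Choose $k_0$ such that $G_j(T_k)\le1/(2k+1)$ for $k\ge k_0$, and $D\ge2$ such that $r_{k_0}(j)\le Dk_0$. If $k\ge k_0$ and $r_k(j)\le Dk$, then
\[
r_{k+1}(j)\le1+Dk\,\frac{2k+1}{2k}\le D(k+1).
\]
So $r_k(j)\le Dk$ for all $k\ge k_0$, and $r_k(j)G_j(T_k)\to0$. Therefore $w_j\to1$ and $\phit(j)=F_j(T_k)w_j\to1$, whereas convergence to LFU requires $\phit(j)\to0$. \hfill$\blacksquare$

\begin{thebibliography}{9}

\bibitem{MGL}
V.~Martina, M.~Garetto, and E.~Leonardi, ``A unified approach to the performance analysis of caching systems,'' arXiv:1307.6702. Journal version: \emph{ACM Trans. Model. Perform. Eval. Comput. Syst.}, vol.~1, no.~3, 2016. Section and theorem numbers refer to the arXiv version.

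\bibitem{Che}
H.~Che, Y.~Tung, and Z.~Wang, ``Hierarchical Web caching systems: modeling, design and experimental results,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~20, no.~7, 2002.

\bibitem{Fagin}
R.~Fagin, ``Asymptotic miss ratios over independent references,'' \emph{J. Comput. Syst. Sci.}, vol.~14, no.~2, 1977.

\bibitem{GVH}
N.~Gast and B.~Van Houdt, ``TTL approximations of the cache replacement algorithms LRU(m) and h-LRU,'' \emph{Performance Evaluation}, vol.~117, 2017.

\bibitem{FRR}
C.~Fricker, P.~Robert, and J.~Roberts, ``A versatile and accurate approximation for LRU cache performance,'' arXiv:1202.3974, 2012.

\bibitem{JNT}
B.~Jiang, P.~Nain, and D.~Towsley, ``On the convergence of the TTL approximation for an LRU cache under independent stationary request processes,'' arXiv:1707.06204, 2017.

\bibitem{NCM}
G.~Neglia, D.~Carra, and P.~Michiardi, ``Cache policies for linear utility maximization,'' \emph{IEEE/ACM Trans. Netw.}, vol.~26, no.~1, 2018.

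\bibitem{LN}
E.~Leonardi and G.~Neglia, ``Implicit coordination of caches in small cell networks under unknown popularity profiles,'' arXiv:1804.01895, 2018.

\bibitem{NLRS}
G.~Neglia, E.~Leonardi, G.~I.~Ricardo, and T.~Spyropoulos, ``A Swiss army knife for online caching in small cell networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~29, no.~6, 2021; arXiv:1912.10149.

\end{thebibliography}

\end{document}
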